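# Self-Adaptive Clustering of Directed Graphs: A Sharp Threshold Above Kesten–Stigum

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering method for directed graphs must decide how to combine edge density with edge direction. The best combination depends on the meta-graph of interactions between communities, which a self-adaptive method has to learn from the data. We show that this has a computational price, which has no counterpart at the onset of recovery in undirected graphs.

For block models with a growing number of communities, we determine two sharp thresholds for low-degree polynomials. If the meta-graph $B$ is known, the threshold is the Kesten–Stigum condition $\|B\otimes B+B^T\otimes B^T\|=1$. If $B$ is hidden and drawn from a Gaussian matrix ensemble, the second tensor factor must be replaced by an independent copy of $B$.

We construct directed models that lie strictly between the two thresholds. In these models a spectral algorithm given $B$ labels 99% of the vertices correctly, and exhaustive search succeeds without $B$. Yet without $B$, polynomials of degree $n^{\Omega(1)}$ have vanishing correlation with the communities.

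## 1 Introduction

Community detection is usually analysed with the model parameters known, and usually practised with them unknown. For undirected graphs, this difference does not move the onset of efficient recovery. The non-backtracking matrix contains no parameters, and it reaches the Kesten–Stigum (KS) threshold [4, 5].

A directed graph carries two signals, the presence of an edge and its orientation, and a spectral method must weight them. Zhang, Dong and Cucuringu [1] derive the weights from the likelihood of a two-community directed stochastic block model (DSBM) and learn them iteratively. In their experiments the self-adaptive algorithm matches an oracle that is given the parameters. They also observe that, with more communities, performance depends on the meta-graph in a way that lacks a theory.

We ask whether a self-adaptive method can match the oracle for every meta-graph. Within the low-degree model of computation the answer is no, and the loss can be computed exactly. The contributions are as follows.

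*The threshold for self-adaptive estimation (Section 3).* With a known meta-graph the threshold is KS. With a hidden one it is given by a two-copy operator norm (Theorem 1). The two signal-to-noise ratios agree for undirected graphs and differ by a factor of at most $\sqrt2$ for directed graphs. With $r$ edge types the largest factor is of order $\sqrt r$ (Proposition 2).

*A separation for plain directed graphs (Section 4).* One unweighted directed graph already separates the two thresholds. Between them, knowing the meta-graph turns a problem that is hard for low-degree polynomials into one that a spectral method solves with 99% accuracy (Theorem 3).

**Related work.** Spectral methods for DSBMs are analysed in [1, 2, 3]. Parameter learning with a bounded number of communities is treated in [4, 6]. Recovery above KS in general models with known parameters is treated in [7], and in multi-layer models in [13]. Low-degree lower bounds at KS [8, 10, 11] concern a fixed, known connectivity matrix. We use the cumulant method of Schramm and Wein [9], in the dual form of Sohn and Wein [10], and the path statistics of Hopkins and Steurer [8].

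The closest earlier result is that of Lei, Zhang and Zhu [12]. They find a square-root computational loss in multi-layer models whose layers have unknown types. That loss needs a growing number of layers, whereas ours occurs in a single graph and comes from noncommutativity. The gap between $\|\sum_s B_s\otimes B_s\|$ and $\|\sum_s B_s\otimes B_s'\|$ is familiar from operator spaces and quantum expanders [14, 15]. The examples there use at least three matrices, while a directed graph supplies only a matrix and its transpose.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We identify $\mathbb R^a\otimes\mathbb R^b$ with $a\times b$ matrices, so that $(E\otimes F)Y=EYF^T$. Constants $C,c_0>0$ do not depend on $n$, and "w.h.p." means with probability $1-o(1)$.

### 2.1 Directed stochastic block model

Let $\mathcal S$ be a fixed finite set of edge symbols with an involution $s\mapsto\bar s$. A graph assigns $A_{uv}\in\mathcal S\cup\{\emptyset\}$ to each pair of distinct vertices, with $A_{vu}=\overline{A_{uv}}$. **Directed graphs** have $\mathcal S=\{+,-\}$, with the two symbols exchanged by the involution. Undirected graphs have a single symbol.

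There are $k$ communities, and we put $d=k-1$. Choose $\zeta_1,\dots,\zeta_k\in\mathbb R^d$ with $\langle\zeta_a,\zeta_b\rangle=k\mathbf 1\{a=b\}-1$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[k]$. The vectors $\xi_v=\zeta_{\sigma_v}$ satisfy $\mathbb E\xi_v=0$, $\mathbb E\xi_v\xi_v^T=I$ and $|\xi_v|^2=d$.

A **meta-graph** is a tuple $B=(B_s)_{s\in\mathcal S}$ of real $d\times d$ matrices with $B_{\bar s}=B_s^T$. Given $\sigma$ and $B$, distinct pairs are independent and
$$\mathbb P(A_{uv}=s)=p+\sqrt{p/n}\,\langle\xi_u,B_s\xi_v\rangle .$$
Every DSBM with equiprobable communities that share the same expected in- and out-degree has this form. Throughout we assume
$$\|B_s\|\le C,\qquad \log^2n\le k\le n^{1/100},\qquad k^2/n\ll p\ll1 .$$

Let $\varphi^s_{uv}=(\mathbf 1\{A_{uv}=s\}-p)/\sqrt p$. Given $(\sigma,B)$, its mean is
$$X^s_{uv}=\langle\xi_u,B_s\xi_v\rangle/\sqrt n .$$
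The conditional second-moment and covariance matrices of $(\varphi_{uv}^s)_{s}$ are $I+o(1)$, uniformly.

### 2.2 Low-degree estimation

The target is the standardized co-membership indicator $\chi=\langle\xi_1,\xi_2\rangle/\sqrt d$. For an estimator $f(A)$, let
$$\mathrm{Corr}(f)=\mathbb E[\chi f]\big/\sqrt{\mathbb E f^2}.$$
Let $\mathrm{Corr}_{\le D}$ be its supremum over polynomials of degree at most $D$ in the edge indicators. Failure at degree far above $\log n$ is standard evidence of computational hardness [8, 9]. It is not a lower bound against all algorithms.

### 2.3 Hidden meta-graphs

Fix $m$ and $r$, and let $d=mN$. Let $G_1,\dots,G_r$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$, conditioned on $\max_\alpha\|G_\alpha\|\le3$. This event has probability at least $1-Ce^{-c_0N}$.

In a **Gaussian ensemble**, each $B_s$ is a fixed finite sum of terms $E\otimes G_{\alpha_1}\cdots G_{\alpha_j}$, with $E\in\mathbb R^{m\times m}$ and $j\ge0$. When $B$ is hidden, the estimator may depend on the ensemble but not on the draw, and expectations include the draw.

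## 3 Methodology: two signal-to-noise ratios

### 3.1 The oracle and self-adaptive thresholds

For two meta-graphs, define a symmetric matrix and its norm by
$$T(B,W)=\sum_sB_s\otimes W_s,\qquad\rho(B,W)=\|T(B,W)\|,\qquad\rho(B)=\rho(B,B).$$
For a word $w=s_1\cdots s_\ell$, write $w(B)=B_{s_1}\cdots B_{s_\ell}$. Then
$$T(B,W)^\ell=\sum_{|w|=\ell}w(B)\otimes w(W).\tag{1}$$
For undirected graphs, $\rho(B)$ is the usual KS ratio: the mean degree times the squared second eigenvalue of the transition matrix.

For an ensemble, let $B'$ be an independent copy of $B$ and set
$$\rho_{\rm KS}=\mathbb E\rho(B),\qquad\rho_{\rm ad}=\mathbb E\rho(B,B').$$
Both norms are Lipschitz functions of the GOE matrices on the convex conditioning set. Gaussian concentration therefore gives
$$\mathbb P(|\rho(B,B')-\rho_{\rm ad}|>t)\le Ce^{-c_0Nt^2}.\tag{2}$$

**Theorem 1 (Sharp thresholds).** *Fix $\delta>0$ and let $n$ be large.*

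1. *Suppose $B$ is known. If $\rho(B)\le1-\delta$, then $\mathrm{Corr}_{\le n^{1/100}}\le n^{-2/5}$. If $\rho(B)\ge1+\delta$, then $\mathrm{Corr}_{\le C\log n}\ge k^{-7}n^{-o(1)}$.*
2. *Suppose $B$ is hidden and drawn from a Gaussian ensemble. If $\rho_{\rm ad}\le1-\delta$, then $\mathrm{Corr}_{\le k^{1/5}}\le n^{-2/5}$. If $\rho_{\rm ad}\ge1+\delta$, then $\mathrm{Corr}_{\le C\log n}\ge k^{-7}n^{-o(1)}$.*

*In both cases a randomized polynomial-time algorithm attains the correlation $k^{-7}n^{-o(1)}$.*

For example, when $k\approx e^{\sqrt{\log n}}$, the correlation jumps from at most $n^{-2/5}$ to $n^{-o(1)}$. When $k\approx n^{1/100}$, hardness in part 2 extends to degree about $n^{1/500}$.

The proofs are in Appendices A and B, and rest on three ideas.

- **Paths.** A path whose symbols spell $w$ should receive weight $\operatorname{tr}w(B)$. Without $B$, one can use $\mathbb E\operatorname{tr}w(B)$. By (1), the sums of squared weights grow at rates $\rho(B)$ and $\rho_{\rm ad}$.
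- **Cycles.** Cycles anywhere in the graph carry information about $B$, so an estimator could try to learn better weights from them. The lower bound must rule this out.
- **Splicing.** Gaussian integration by parts inserts each such cycle into a path. Each insertion gains a factor $1/N$, and the longer path is again governed by $\rho_{\rm ad}$.

### 3.2 An interpretation: the price of adaptivity

**Proposition 2.**

1. *Every Gaussian ensemble satisfies $\rho_{\rm ad}\le\rho_{\rm KS}\le\sqrt{|\mathcal S|}\,\rho_{\rm ad}+o(1)$.*
2. *With $r$ undirected edge types and $B_s=\theta G_s$, we have $\rho_{\rm KS}/\rho_{\rm ad}\ge\sqrt r/7-o(1)$.*
3. *Consider undirected graphs, directed graphs with $B_+$ symmetric, or directed graphs with $B_+$ skew-symmetric. In each class, one polynomial of degree $O(\log n)$ attains correlation $k^{-7}n^{-o(1)}$ for every $B$ with $\rho(B)\ge1+\delta$.*

Thus adaptivity is free when only density, or only direction, is informative. A price can arise only when both are, which is the setting that motivates [1].

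## 4 Separating the thresholds: algorithm and error analysis

### 4.1 The oracle spectral algorithm

Let $\Phi^s=(\varphi^s_{uv})$, with zero diagonal. For a tuple of weights $W$, define the symmetric matrix
$$H(W)=n^{-1/2}\sum_s\Phi^s\otimes W_s-I_n\otimes\Big(I+\sum_sW_sW_s^T\Big).$$
This is a Bethe Hessian [16] in which the scalar weight $w_r+iw_i$ of [1] is replaced by a matrix. The constants $\mu,J$ and the bounded matrix $\Lambda$ below depend only on the ensemble. They are fixed in Appendices C and D.

**Algorithm 1.** *Input: the graph and $B$.* Split the vertices into $J$ nearly equal folds. For each fold, let $V'$ be its complement, let $\nu=\sqrt{|V'|/n}$, and do the following.

1. Put $W=(1+\mu)B/(\nu\rho(B))$, and form $H(W)$ for the graph induced on $V'$.
2. Compute a unit eigenvector $y=(y_v)_{v\in V'}$, with $y_v\in\mathbb R^d$, for the largest eigenvalue. Replace $y_v$ by $0$ whenever $|y_v|>d/\sqrt n$.
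3. Put $c_{v,s}(b)=\langle\zeta_b,\Lambda B_sy_v\rangle/\sqrt d$. Keep the labels $b$ for which $\omega_b:=\sum_{v,s}c_{v,s}(b)^2\le k^{-1/2}$.
4. Give each $u$ in the fold the kept label that maximizes $\big|\sum_{v,s}c_{v,s}(b)\varphi^s_{uv}\big|$.

### 4.2 Error analysis

**Theorem 3 (Separation).** *There are a Gaussian ensemble of directed meta-graphs and a constant $\delta>0$ such that, for large $n$, we have $\rho_{\rm ad}\le1-\delta$ and $\rho_{\rm KS}\ge1+\delta$, and the following hold.*

1. *Given $B$, Algorithm 1 runs in polynomial time and labels at least 99% of the vertices correctly in expectation.*
2. *Without $B$, exhaustive search w.h.p. labels a $1-o(1)$ fraction of the vertices correctly, up to a permutation of the labels.*
3. *Without $B$, $\mathrm{Corr}_{\le k^{1/5}}\le n^{-2/5}$.*

The proof is in Appendices C and D, and has three steps.

- **Construction.** We blow up a fixed meta-graph and perturb it in $r$ random directions whose first-order effect vanishes.
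- **Perturbation analysis.** At second order, the top of the spectrum of $T(B,B')$ reproduces $\sum_{\alpha\le r}G_\alpha\otimes G'_\alpha$. The two edge directions thus simulate $r$ edge types.
- **Recovery.** Sharp matrix concentration locates the top eigenvector of $H(W)$, and held-out edges round it to labels.

## 5 Discussion

In directed graphs with many communities, learning the parameters can be the computational bottleneck, even though there are only $k^2\ll n$ of them. KS is then the wrong benchmark for self-adaptive methods, and $\rho_{\rm ad}$ replaces it.

Several limitations remain. The hardness result concerns low-degree polynomials and needs $k$ to grow, so it is consistent with the two-community experiments of [1]. For plain directed graphs, the gap in Theorem 3 is a small unspecified constant, and the largest possible ratio in $(1,\sqrt2]$ is unknown. Above $\rho_{\rm ad}=1$ we prove only the weak correlation of Theorem 1, not accurate self-adaptive clustering. Finally, bounded average degree is not covered.

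## A Proof of hardness in Theorem 1

Take $D=\lfloor n^{1/100}\rfloor$ in the known case and $D=\lfloor k^{1/5}\rfloor$ in the hidden case.

### A.1 Reduction to cumulants

A *marked graph* $\beta$ is a set of pairs $u<v$, each carrying one symbol. Write $\varphi^\beta$ and $X^\beta$ for products over its marked edges. The functions $\varphi^\beta$ with $|\beta|\le D$ span the polynomials of degree at most $D$.

For a pair $uv$, let $P_s$ and $P_\emptyset$ be its conditional probabilities given $(\sigma,B)$, and put
$$\psi^s_{uv}=\sqrt p\left(\frac{\mathbf 1\{A_{uv}=s\}}{P_s}-\frac{\mathbf 1\{A_{uv}=\emptyset\}}{P_\emptyset}\right).$$
Given $(\sigma,B)$, these variables are centered, have Gram matrix $I+o(1)$, and satisfy $\mathbb E[\psi^s_{uv}\varphi^{s'}_{uv}]=\mathbf 1\{s=s'\}$.

Let $\kappa_\beta$ be the joint cumulant of $\chi$ and the variables $X_e$, $e\in\beta$. Put $g=\sum_{|\beta|\le D}\kappa_\beta\psi^\beta$. For $|\alpha|\le D$, the moment–cumulant relation gives
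$$\mathbb E[g\varphi^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb EX^{\alpha\setminus\beta}=\mathbb E[\chi X^\alpha]=\mathbb E[\chi\varphi^\alpha].$$
By Cauchy–Schwarz,
$$\mathrm{Corr}_{\le D}^2\le\mathbb Eg^2\le\sum_{|\beta|\le D}(1+o(1))^{|\beta|}\kappa_\beta^2 .$$

The cumulant $\kappa_\beta$ is homogeneous of degree $|\beta|$ in $B$, so we absorb the prefactor by multiplying $B$ by $\sqrt{1+\delta/2}$. It remains to bound $\sum\kappa_\beta^2$. After this rescaling, $\rho(B)\le1$ in the known case. In the hidden case, (2) gives $\rho(B,B')\le1$ outside an event of probability $Ce^{-c_0N}$.

### A.2 Chains and cycles

Regard $\chi$ as an extra edge joining $1$ and $2$. A product of edge variables has mean zero if some vertex occurs in it exactly once. Recall that
$$\kappa(Y_1,\dots,Y_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{i\in I}Y_i,\tag{3}$$
where $\pi$ runs over set partitions. Hence $\kappa_\beta=0$ unless $1$ and $2$ belong to $\beta$ and all its other vertices have degree at least two.

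Call $1$, $2$ and the vertices of degree at least three *junctions*. The edges of $\beta$ split into $c$ cycle components with no junction and $h$ *chains*. A chain is a path, possibly closed, whose ends are junctions and whose interior vertices are not.

Let $j$ be the number of junctions other than $1,2$, and put $z=h-j$. Counting degrees gives $2h\ge3j+2$. Therefore
$$z\ge1,\qquad h\le3z-2,\qquad\beta\text{ has }|\beta|-z\text{ vertices other than }1,2.\tag{4}$$

A partition in (3) contributes only if it keeps every chain and every cycle within one block. Averaging over the labels of the non-junction vertices then gives
$$\kappa_\beta=n^{-|\beta|/2}d^{-1/2}\,\kappa(U_0,\dots,U_h,t_1,\dots,t_c).\tag{5}$$
Here $U_0=\langle\xi_1,\xi_2\rangle$. A chain from $a$ to $b$ that spells $w$ gives $U_i=\langle\xi_a,w(B)\xi_b\rangle$. A cycle that spells $w$ gives $t_j=\operatorname{tr}w(B)$.

For a quantity that depends on words of prescribed lengths, let $\|\cdot\|_{\rm w}$ be its $\ell^2$ norm over all choices of these words.

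### A.3 Splicing cycles into chains

**Lemma 4.** *Let $U=\prod_{i=1}^h\langle a_i,w_i(B)b_i\rangle$, where $1\le h\le D+1$, the vectors are deterministic of norm $\sqrt d$, and empty words are allowed. Let $t_1,\dots,t_c$ be traces of words of length at least three. If the total length of all words is at most $D$, then*
$$\|\kappa(U,t_1,\dots,t_c)\|_{\rm w}\le2d^h(CD^3/N)^c .$$
*For known $B$, the norm is at most $d^h$ if $c=0$, and is zero otherwise.*

*Proof.* For $c=0$, identity (1) gives
$$\|\mathbb EU\|_{\rm w}^2=\mathbb E\prod_i\big\langle a_i\otimes a_i,\;T(B,B')^{|w_i|}\,b_i\otimes b_i\big\rangle .\tag{6}$$
The product is at most $d^{2h}$ when $\rho(B,B')\le1$. For known $B$ we have $B'=B$, and joint cumulants involving a constant vanish. This settles the known case.

In the hidden case we first remove the conditioning on the GOE matrices. We have $\mathbb E\|G_\alpha\|^j\le C^j$ for $j\le N$. So, by (3) and Cauchy–Schwarz, the norm changes by at most $k^{O(D)}e^{-c_0N}$. This is negligible, because the claimed bound is at least $k^{-O(D)}$ and $D\log k=o(N)$.

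We use the tree formula of [19, 20]. For polynomials $F_0,\dots,F_c$ in a centered Gaussian vector $G$ with covariance $\Sigma$,
$$\kappa(F_0,\dots,F_c)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E_\tau\Big[\prod_{ij\in\mathcal T}\langle\nabla_i,\Sigma\nabla_j\rangle\prod_{i=0}^cF_i(G^{(i)})\Big]\,d\tau .$$
The sum is over trees on $\{0,\dots,c\}$, and $\nabla_i$ acts on $G^{(i)}$. Under $\mathbb E_\tau$, the $G^{(i)}$ are jointly Gaussian copies of $G$. The cross-covariance of $G^{(i)}$ and $G^{(j)}$ is $\Sigma$ times the minimum of $\tau$ along the tree path from $i$ to $j$.

Apply this with $F_0=U$ and $F_j=t_j$, and root each tree at $0$. Each tree edge contracts one occurrence of some $G_\alpha$ in the parent with one in the child. Write the child as $\operatorname{tr}[(I_m\otimes G_\alpha)M]$. By the GOE covariance, the contraction deletes this trace and replaces the parent's occurrence of $I_m\otimes G_\alpha$ by
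$$\frac1N\sum_{a,b\le m}(e_{ab}\otimes I)(M+M^T)(e_{ba}\otimes I),$$
where the $e_{ab}$ are matrix units. Contracting from the leaves towards the root removes every trace.

We now split the result into terms. There are at most $D^c$ trees, and at most $D^{2c}$ choices for the positions of the letters that are differentiated. There are at most $C^c$ choices for the symbols at those positions, the monomials and occurrences inside them, the matrix units and the transpositions. This gives at most $(CD^3)^c$ terms.

Each term is $N^{-c}$ times the expectation of a product of $h$ forms $\langle a_i,M_ib_i\rangle$. Every undifferentiated letter appears exactly once among the matrix products $M_i$, as $B^{(j)}_s$ or its transpose. There are $O(c)$ other factors, each a fixed bounded matrix or a GOE matrix tensored with $I_m$.

Fix $\tau$, square the term using an independent primed family, and sum over the undifferentiated symbols as in (6). Each such letter becomes a factor $T(B^{(j)},B'^{(j)})$. Transposition does not matter, since this matrix is symmetric. For each $j$, the meta-graphs $B^{(j)}$ and $B'^{(j)}$ are independent draws. Outside an event of probability $CDe^{-c_0N}$, all these factors therefore have norm at most one, and all the GOE matrices have norm at most three.

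The exceptional event is negligible as before. So each term has norm at most $(1+o(1))d^h(C/N)^c$. The triangle inequality over the terms and over $\tau$ completes the proof. ∎

### A.4 Summation

Tilt the law formally by $\exp(\sum_jy_jt_j)$, apply (3) to $U_0,\dots,U_h$, and differentiate once in each $y_j$ at zero. This gives
$$\kappa(U_0,\dots,U_h,t_1,\dots,t_c)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\sum_{(J_I)}\prod_{I\in\pi}\kappa\Big(\prod_{i\in I}U_i,\ (t_j)_{j\in J_I}\Big),$$
where $\pi$ partitions $\{0,\dots,h\}$ and $(J_I)$ runs over the assignments of the cycles to its blocks.

The absolute values of the coefficients sum to at most $(h+1)^{h+1+c}$. Different blocks involve different words, so $\|\cdot\|_{\rm w}$ factorizes over blocks. Each factor is an average, over the junction labels, of cumulants covered by Lemma 4. Hence
$$\|\kappa(U_0,\dots,U_h,t_1,\dots,t_c)\|_{\rm w}\le(CkD)^{h+1}(CD^4/N)^c .$$

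Up to relabelling the vertices other than $1,2$, an unmarked graph is specified by the endpoints and lengths of its chains and the lengths of its cycles. For given $(z,h,c)$ there are at most $(CD^3)^hD^c$ such shapes. By (4), each has at most $n^{|\beta|-z}$ embeddings. Combining this with (5),
$$\sum_\beta\kappa_\beta^2\le\sum_{z\ge1}n^{-z}\sum_{h\le3z-2}(Ck^2D^5)^{h+1}\sum_{c\ge0}(CD^9/N^2)^c .$$

In the hidden case $D^9=o(N^2)$, and in the known case only $c=0$ occurs. In both cases $k^2D^5\le n^{0.07}$. The sum is therefore $O(n^{-0.86})$, which is less than $n^{-4/5}$ for large $n$. ∎

## B Proofs for the path estimator

### B.1 Moments

Let $W$ be a tuple of bounded matrices of size at most $d$, with $W_{\bar s}=W_s^T$. For even $\ell=\Theta(\log n)$, define
$$f_W=n^{1-\ell/2}\sum_\gamma\ \sum_{w=s_1\cdots s_\ell}\operatorname{tr}w(W)\prod_{i=1}^\ell\varphi^{s_i}_{\gamma_{i-1}\gamma_i},$$
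where $\gamma$ runs over self-avoiding paths of length $\ell$ from $1$ to $2$ in the complete graph.

**Lemma 5.** *For fixed $B$ and $W$,*
$$\mathbb E[\chi f_W]\ge(1-o(1))\,d^{-1/2}\rho(B,W)^\ell .$$
*If $\varrho\ge\max\{\rho(B,W),\rho(B,W'),\rho(W,W')\}$ and $\varrho^\ell\ge n$, then*
$$\mathbb E[f_Wf_{W'}]\le n^{o(1)}d^{12}\varrho^{2\ell}.$$
*The second bound also holds for the sum of the absolute contributions of all pairs of paths.*

*Proof.* There are $(1-o(1))n^{\ell-1}$ paths. By (1), each contributes $n^{1-\ell}d^{-1/2}\operatorname{tr}T(B,W)^\ell$ to $\mathbb E[\chi f_W]$. Since $\ell$ is even, the first bound follows.

For the second, take two paths that share $a$ edges, and split their union into $h$ chains as in A.2. Each chain is used entirely by one path or entirely by both. Expand the two traces in matrix indices at the junctions, which gives at most $d^{2h}$ terms. Given the junction labels, the chains are independent.

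Sum over the symbols on a chain of length $l$. A chain used only by the first path, from $u$ to $v$, contributes
$$n^{-l/2}\langle\xi_u\otimes e_i,\ T(B,W)^l\,\xi_v\otimes e_{i'}\rangle,$$
which is at most $n^{-l/2}d\varrho^l$ in absolute value. The same holds for the second path.

Given all its labels, a shared chain contributes an entry of a product of $l$ matrices, each equal to $T(W,W')+o(1)$ in norm. Traversal in opposite directions only exchanges two indices. So a shared chain contributes at most $(\varrho+o(1))^l$.

By (4), a shape has at most $n^{2\ell-a-z}$ embeddings. Its total contribution is thus at most
$$n^{2-z}d^{3h}(\varrho+o(1))^{2\ell-a}.$$
There are $\ell^{O(h)}$ shapes of path pairs with $h$ chains. If $z=1$, the two paths coincide, so $a=\ell$, and we use $n\varrho^\ell\le\varrho^{2\ell}$. For $z\ge2$, the bound $h\le3z-2$ gives a geometric series with ratio $d^9\ell^{O(1)}/n$ and first term $n^{o(1)}d^{12}\varrho^{2\ell}$. ∎

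### B.2 Achievability in Theorem 1

Take $\ell=2\lceil\log n/\log(1+\delta)\rceil$. If $B$ is known, apply Lemma 5 with $W=W'=B$.

If $B$ is hidden, use $f=\mathbb E_Wf_W$, where $W$ is an independent draw from the ensemble. Jensen's inequality gives $\mathbb E[\chi f]\ge(1-o(1))d^{-1/2}\rho_{\rm ad}^\ell$. Also $\mathbb Ef^2=\mathbb E[f_Wf_{W'}]$ with $B,W,W'$ independent. Let $\varrho$ be the maximum of $\rho_{\rm ad}$ and the three pairwise norms. By (2),
$$\|\varrho\|_{L^{2\ell}}\le\rho_{\rm ad}+C\sqrt{\ell/N}=\rho_{\rm ad}+o(1).$$
In both cases the correlation is at least $d^{-13/2}n^{-o(1)}$.

To compute the estimator, use color coding [21] as in [8]. Color the vertices at random with $\ell-1$ colors, and keep only the paths whose interior vertices have distinct colors. Divide by the probability of this event, which is at least $e^{-\ell}$. Dynamic programming over sets of colors evaluates the resulting sum of matrix products in time $2^\ell n^{O(1)}$.

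One draw of the coloring, and of $W$ in the hidden case, gives an unbiased estimate of the polynomial. Its second moment is $n^{O(1)}$ by Lemma 5. Averaging $n^{O(1)}$ independent draws makes the added variance at most one. ∎

### B.3 Proof of Proposition 2

*Part 1.* By (1), $\operatorname{tr}T(B,B')^\ell=\sum_w\operatorname{tr}w(B)\operatorname{tr}w(B')$. Applying Cauchy–Schwarz and letting even $\ell\to\infty$ gives Haagerup's inequality $\rho(B,B')^2\le\rho(B)\rho(B')$. Hence $\rho_{\rm ad}\le\rho_{\rm KS}$.

Conversely, (1) gives $\rho(B)^\ell\le\sum_{|w|=\ell}\|w(B)\|_F^2$. Each summand is the trace of a distinct word of length $2\ell$. Therefore
$$\rho_{\rm KS}^{2\ell}\le|\mathcal S|^\ell\sum_{|w|=2\ell}(\mathbb E\operatorname{tr}w(B))^2\le|\mathcal S|^\ell d^2\,\mathbb E\rho(B,B')^{2\ell}.$$
Take $\ell=\lceil\sqrt N\rceil$ and use (2).

*Part 2.* Testing $T(B,B)$ on the identity matrix gives $\rho_{\rm KS}\ge\theta^2r-o(1)$. Lemma 6 below gives $\rho_{\rm ad}\le7\theta^2\sqrt r+o(1)$.

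*Part 3.* Take $W_s=1$ in the first two classes, and $W_+=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ in the third. In each case $\rho(B,W)^2/\rho(W)=\rho(B)$. Rescaling $W$ does not change $\mathrm{Corr}(f_W)$, so for the analysis we may assume $\rho(B,W)=\rho(W)=\rho(B)$. Lemma 5 then applies. ∎

## C Proofs in perturbation analysis

### C.1 Tensor sums of GOE matrices

**Lemma 6.** *Let $\Omega=I_N/\sqrt N$, viewed as a unit vector, and let $G'$ be an independent copy of $G$. For fixed $r$, w.h.p.*
$$\Big\|\sum_\alpha G_\alpha\otimes G'_\alpha\Big\|\le7\sqrt r,\qquad\Big\|\sum_\alpha G_\alpha\otimes G_\alpha-r\,\Omega\Omega^T\Big\|\le15\sqrt r .$$

*Proof.* We may drop the conditioning. For deterministic symmetric $N\times N$ matrices $a_\alpha$, Theorem 1.1 of [18] gives, w.h.p. and uniformly in the $a_\alpha$,
$$\Big\|\sum G_\alpha\otimes a_\alpha\Big\|\le(1+o(1))\Big\|\sum x_\alpha\otimes a_\alpha\Big\|,$$
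where the $x_\alpha$ are free semicircular variables. The norm on the right is at most $2\|\sum a_\alpha^2\|^{1/2}$. Taking $a_\alpha=G'_\alpha$ proves the first bound. By uniform integrability, the expectation of that norm is at most $6\sqrt r+o(1)$.

The matrices $G^\pm=(G\pm G')/\sqrt2$ are independent GOE matrices, and
$$G\otimes G-G'\otimes G'=G^+\otimes G^-+G^-\otimes G^+ .$$
By Jensen's inequality, $\mathbb E\|\sum_\alpha(G_\alpha\otimes G_\alpha-\mathbb E[G_\alpha\otimes G_\alpha])\|\le12\sqrt r+o(1)$. Finally, $\mathbb E[G_\alpha\otimes G_\alpha]=\Omega\Omega^T+O(1/N)$, and the norm concentrates as in (2). ∎

### C.2 The separating ensemble

In this subsection a matrix $E$ stands for the directed meta-graph $(E,E^T)$.

**Lemma 7.** *There are a directed Gaussian ensemble, a constant $\delta>0$ and deterministic bounded symmetric matrices $\Lambda$ such that, w.h.p.:*

1. *$\rho(B,B')\le1-\delta$.*
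2. *$T(B,B)$ has a simple top eigenvalue $\rho(B)\ge1+\delta$, and its other eigenvalues have modulus at most $1-\delta$.*
3. *The unit top eigenvector $X$ of $T(B,B)$ is a symmetric matrix with $\|\Lambda X-I/\sqrt d\|_F\le1/100$.*
4. *$B_+B_+^T+B_+^TB_+\succeq c_0I$.*

*Proof.* Let $r$ be a large absolute constant and let $m=r$.

**The base matrix.** Choose $B^0\in\mathbb R^{m\times m}$ with positive entries such that $B^0$ and its transpose have no common nontrivial invariant subspace. The nilpotent shift plus a small multiple of the all-ones matrix works, because generating the full matrix algebra is an open condition. Scale $B^0$ so that $\rho(B^0)=1$.

The matrix $T_0=T(B^0,B^0)$ has positive entries. By Perron–Frobenius, the eigenvalue $1$ is simple and all others have modulus less than one. The unit top eigenvector $X_0$ is a multiple of $\lim_jT_0^jI$, so it is positive semidefinite. The equation
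$$X_0=B^0X_0(B^0)^T+(B^0)^TX_0B^0$$
shows that $\ker X_0$ is invariant under $B^0$ and its transpose. Hence $X_0\succ0$.

Let $R\succeq0$ equal $(I-T_0)^{-1}$ on $X_0^\perp$ and zero on $X_0$.

**The directions.** Put $Y(E)=T(E,B^0)X_0$. Then $T(B^0,E)X_0=Y(E)^T$. Let $\mathcal E$ be the space of matrices $E$ for which $Y(E)$ is symmetric and orthogonal to $X_0$. These are $m(m-1)/2+1$ linear conditions, so $\dim\mathcal E\ge r$.

On $\mathcal E$, consider the symmetric bilinear form
$$\mathfrak g(E,F)=\langle X_0,T(E,F)X_0\rangle+2\langle Y(E),RY(F)\rangle .$$
Its first term equals $2\operatorname{tr}(X_0EX_0F^T)$, so $\mathfrak g$ is positive definite. Choose $\mathfrak g$-orthonormal $E_1,\dots,E_r\in\mathcal E$, and put $Q_{\alpha\beta}=\langle Y(E_\alpha),RY(E_\beta)\rangle$. For a small constant $\varepsilon>0$, define the ensemble by
$$B_+=\theta\Big(B^0\otimes I+\varepsilon\sum_\alpha E_\alpha\otimes G_\alpha-\varepsilon^2\sum_{\alpha,\beta}Q_{\alpha\beta}\,B^0\otimes G_\alpha G_\beta\Big),\qquad\theta^2=1-\frac{\varepsilon^2r}2 .$$

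**Second-order expansion.** Let $B'$ be built from $G'$, which is either independent of $G$ or equal to it. Below, the constants in $O(\varepsilon^j)$ may depend on $r$ but not on $N$. After reordering tensor factors,
$$\theta^{-2}T(B,B')=T_0\otimes I+\varepsilon V_1+\varepsilon^2V_2+O(\varepsilon^3).$$
Let $\Pi$ be the projection onto $X_0\otimes\mathbb R^{N^2}$. Put $L_\alpha=G_\alpha\otimes I+I\otimes G'_\alpha$. Because each $Y(E_\alpha)$ is symmetric,
$$V_1(X_0\otimes Z)=\sum_\alpha Y(E_\alpha)\otimes L_\alpha Z .$$
Thus $\Pi V_1\Pi=0$. Writing $R$ for $R\otimes I$, we have on the range of $\Pi$
$$\Pi V_1RV_1\Pi=\sum_{\alpha,\beta}Q_{\alpha\beta}L_\alpha L_\beta,$$
$$\Pi V_2\Pi=\sum_{\alpha,\beta}\langle X_0,T(E_\alpha,E_\beta)X_0\rangle\,G_\alpha\otimes G'_\beta-\sum_{\alpha,\beta}Q_{\alpha\beta}\big(G_\alpha G_\beta\otimes I+I\otimes G'_\alpha G'_\beta\big).$$
The sum of these two operators is
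$$K=\sum_{\alpha,\beta}\mathfrak g(E_\alpha,E_\beta)\,G_\alpha\otimes G'_\beta=\sum_\alpha G_\alpha\otimes G'_\alpha .$$

We apply the standard Schrieffer–Wolff rotation, with the skew-symmetric generator $S=RV_1\Pi-\Pi V_1R$. In blocks relative to $\Pi$,
$$e^{-\varepsilon S}\,\theta^{-2}T(B,B')\,e^{\varepsilon S}=\begin{pmatrix}I+\varepsilon^2K+O(\varepsilon^3)&O(\varepsilon^2)\\O(\varepsilon^2)&T_0|_{X_0^\perp}\otimes I+O(\varepsilon)\end{pmatrix}.$$
The diagonal blocks are separated by a constant gap, so the off-diagonal blocks move the eigenvalues by $O(\varepsilon^4)$. The top $N^2$ eigenvalues of $T(B,B')$ are therefore
$$1+\varepsilon^2\big(\lambda_i(K)-r/2\big)+O(\varepsilon^3),$$
and the remaining ones are bounded away from $\pm1$.

**Conclusion.** Take $r$ with $15\sqrt r\le r/10$. By Lemma 6, $\|K\|\le r/10$ in the independent case. When $G'=G$, the matrix $K$ has one eigenvalue at least $9r/10$, and all its others have modulus at most $r/10$. For small $\varepsilon$, this proves parts 1 and 2 with $\delta=\varepsilon^2r/4$.

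When $G'=G$, the block form also gives $X=X_0\otimes Z+O(\varepsilon)$, where $Z$ is the unit top eigenvector of $K$. By Davis–Kahan, $\|Z-\Omega\|_F\le Cr^{-1/2}$ for a suitable sign, with $C$ absolute. Put $\Lambda=m^{-1/2}X_0^{-1}\otimes I_N$. Then
$$\|\Lambda X-I/\sqrt d\|_F\le Cr^{-1/2}+O(\varepsilon).$$
Choose first $r$ and then $\varepsilon$ to make this at most $1/100$. The map $T(B,B)$ preserves positive semidefiniteness, so its simple top eigenvector is symmetric. This proves part 3.

Part 4 holds for small $\varepsilon$, because $B^0$ and its transpose have no common kernel. ∎

Lemma 7 gives the bounds on $\rho_{\rm ad}$ and $\rho_{\rm KS}$ in Theorem 3, with $\delta/2$ in place of $\delta$. Part 3 of Theorem 3 then follows from Theorem 1.

## D Proofs of recovery in Theorem 3

Let $\Xi$ be the $n\times d$ matrix with rows $\xi_v/\sqrt n$. W.h.p. all communities have size $(1+o(1))n/k$, so $\Xi^T\Xi=I+o(1)$.

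### D.1 The top eigenvector

We use the following consequence of [17, Theorems 2.2 and 2.4]. Let $M_0$ be a deterministic symmetric matrix of dimension $n^{O(1)}$. Let $\Gamma$ be a sum of independent centered symmetric matrices, each of norm $o(\log^{-2}n)$. Suppose that $\|\mathbb E\Gamma^2\|=O(1)$ and that the covariance matrix of the entries of $\Gamma$ has norm $o(\log^{-3}n)$. Then w.h.p.
$$\lambda_{\max}(M_0+\Gamma)=\lambda_{\max}(M_0\otimes1+L+L^*)+o(1),\qquad L=\sum_i\Gamma_i\otimes l_i .\tag{7}$$
Here $\sum_ig_i\Gamma_i$, with independent standard normal $g_i$, has the same covariance as $\Gamma$, and the $l_i$ are the creation operators on the full Fock space. Since $l_i^*l_j=\mathbf 1\{i=j\}$, every matrix $Y$ satisfies $L^*(Y\otimes1)L=\mathbb E[\Gamma Y\Gamma]\otimes1$. We omit "$\otimes1$" below.

**Lemma 8.** *Let $B$ and $W$ be deterministic bounded meta-graphs, and let $\eta,C_0>0$ be constants. Suppose that $\rho(W)\le1-\eta$ and that some matrix $Z$ satisfies*
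$$\|Z\|_F=1,\qquad\|Z\|\le C_0/\sqrt d,\qquad\langle Z,T(B,W)Z\rangle\ge1+\eta .$$
*Then w.h.p. the unit top eigenvector $y\in\mathbb R^{n\times d}$ of $H(W)$ satisfies*
$$\langle\Xi^Ty,\ (T(B,W)-I)\,\Xi^Ty\rangle\ge\eta^2/(5C_0^2).$$

*Proof.* Condition on typical labels. Put $V=\Xi\otimes I$, $T=T(B,W)$ and $\Gamma=H(W)-\mathbb EH(W)$. For $M\in\{I,T\}$, define
$$H_M=VMV^T-I-I_n\otimes\sum_sW_sW_s^T+\Gamma .$$
Then $H(W)=H_T+O(d/n)$, where the error comes from the diagonal. The independent summands of $\Gamma$, one for each pair, have norm $O((np)^{-1/2})$. The covariance of its entries has norm $O(d/n)$. So (7) applies.

The covariance of $(\varphi^s_{uv})_s$ is $I+o(1)$, and the entries of $\Xi\Xi^T$ are at most $d/n$ in modulus. Computing block by block, for $Y\succeq0$,
$$\mathbb E\Gamma^2=I_n\otimes\sum_sW_sW_s^T+o(1),\qquad\|\mathbb E[\Gamma VV^T\Gamma]\|=O(d/n),$$
$$\mathbb E[\Gamma(I_n\otimes Y)\Gamma]\preceq(1+o(1))\,I_n\otimes\big(T(W,W)Y\big).$$
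The first identity shows that the free model of $H_M$ is
$$VMV^T-(1-L)^*(1-L)+o(1).$$
The second gives $\|V^TL\|=o(1)$. Thus $|V^Tx|\le|(1-L)x|+o(1)|x|$ for all $x$, and so $\lambda_{\max}(H_I)\le o(1)$ w.h.p.

For $M=T$, let $x_0$ be $VZ$ tensored with the vacuum vector. The vectors $L^jx_0$ are mutually orthogonal. For each fixed $j$, the third estimate gives
$$|L^jx_0|^2\le(1+o(1))\frac{C_0^2}d\big\langle I,T(W,W)^jI\big\rangle\le(1+o(1))C_0^2(1-\eta)^j .$$
Put $x=\sum_{j<j_0}L^jx_0$ for a large constant $j_0$. Then $|x|^2\le2C_0^2/\eta$ and
$$|(1-L)x|^2=|x_0|^2+|L^{j_0}x_0|^2\le1+\eta/4 .$$
Moreover, $V^Tx$ is within $o(1)$ of $Z$ tensored with the vacuum. The quadratic form of the free model at $x$ is therefore at least $\eta/2$. Hence $\lambda_{\max}(H_T)\ge\eta^2/(4C_0^2)-o(1)$ w.h.p.

Evaluating $H_T-H_I=V(T-I)V^T$ at $y$ gives the claim. ∎

### D.2 Proof of part 1

Fix $B$ satisfying parts 2 and 3 of Lemma 7, and write $\rho=\rho(B)$. Take $\mu$ and $1/J$ small compared with $\delta$.

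The graph on $V'$ follows the same model with meta-graph $\nu B$. The matrix $T(\nu B,W)$ has eigenvalue $1+\mu$ at $X$, and its other eigenvalues are at most $1-\delta$. Also $\rho(W)=(1+\mu)^2/(\nu^2\rho)\le1-\delta/2$.

By part 3 of Lemma 7, $\langle\Lambda/\sqrt d,X\rangle\ge0.99$. Let $Z$ be $T(B,B)^j\Lambda$, normalized in Frobenius norm. For a large constant $j$, part 2 of Lemma 7 gives $\langle Z,T(\nu B,W)Z\rangle\ge1+\mu/2$. Also $\|Z\|=O(d^{-1/2})$. So Lemma 8 applies on $V'$.

With $\Xi$ now defined on $V'$, write $\Xi^Ty=aX+X_\perp$, where $X_\perp$ is orthogonal to $X$. W.h.p. $\mu a^2-\delta\|X_\perp\|_F^2\ge c_0$. Thus $|a|$ is bounded below and $\|X_\perp\|_F\le\sqrt{\mu/\delta}\,|a|$. Step 2 of the algorithm deletes at most $n/d^2$ rows, which changes $\Xi^Ty$ by $O(d^{-1/2})$ in Frobenius norm.

Take $u$ in the fold. Condition on the labels and on the graph induced on $V'$. Then
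$$\mathbb E\sum_{v,s}\varphi^s_{uv}B_sy_v=\nu\sum_sB_s(\Xi^Ty)^TB_s^T\,\xi_u .$$
Since $X$ is symmetric and $T(B,B)X=\rho X$, the mean of the sum in step 4 for label $b$ is
$$\nu\rho a\left(\frac{\langle\zeta_b,\xi_u\rangle}d+\frac{\langle\zeta_b,\Delta\xi_u\rangle}{\sqrt d}\right),\qquad\|\Delta\|_F\le\frac1{100}+\|\Lambda\|\sqrt{\mu/\delta}+o(1).$$
Choose $\mu$ so that $\|\Delta\|_F\le1/50$. The first term in the bracket is $1$ for $b=\sigma_u$ and $-1/d$ otherwise. The second is at most $|\Delta\xi_u|$ in modulus. Since $\xi_u$ is independent of $\Delta$,
$$\mathbb P(|\Delta\xi_u|>1/4)\le16/50^2=0.0064 .$$

It remains to control the fluctuations. The identity $\sum_b\zeta_b\zeta_b^T=kI$ gives $\sum_b\omega_b=O(1)$. So only $O(\sqrt k)$ labels are discarded, and $\sigma_u$ is kept w.h.p.

The centered sum for label $b$ has variance at most $2\omega_b$. Its terms are independent over $v$ and bounded by $Cd/\sqrt{np}=o(1)$. Its fourth moment is therefore at most $C\omega_b^2+o(1)\omega_b$, and these bounds sum to $o(1)$ over the kept labels. Hence, w.h.p., all the kept sums are within $o(1)$ of their means. Vertex $u$ is mislabelled with probability at most $0.0064+o(1)$. ∎

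### D.3 Proof of part 2

Off the diagonal, $\Phi^+/\sqrt n$ has conditional mean $\Theta=\Xi B_+\Xi^T$. Fit $\Theta$ by least squares over matrices of the same form. Allow all labellings, and let $B_+$ range over a Frobenius $1$-net of the ball $\{\|B_+\|\le C\}$. There are at most $e^{2n\log k}$ candidates, and one of them, $\Theta_0$, has $\|\Theta_0-\Theta\|_F\le2$. Diagonal entries contribute $o(1)$ to all squared norms.

For a candidate $\Theta'$, the inner product of the noise with $\Theta'-\Theta_0$ has variance $O(\|\Theta'-\Theta_0\|_F^2/n)$. Its independent terms are bounded by $Cd/(n\sqrt{np})\le1/n$. By Bernstein's inequality and a union bound, w.h.p. this inner product is at most
$$C\|\Theta'-\Theta_0\|_F\sqrt{\log k}+C\log k$$
for every candidate. Comparing the minimizer $\hat\Theta$ with $\Theta_0$ gives $\|\hat\Theta-\Theta\|_F^2=O(\log k)$.

Call the row and column of $\Theta$ at a vertex its *profile*. By part 4 of Lemma 7, profiles from different communities are at squared distance at least $c_0k/n$. Call a vertex *good* if its fitted profile is within a third of the minimum distance of its true profile. All but $O(n\log k/k)$ vertices are good.

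Good vertices with the same fitted label belong to the same community. All but $O(\log k)$ communities contain a good vertex, and there are only $k$ fitted labels. So in all but $O(\log k)$ communities the good vertices share a single fitted label. Up to a permutation, at most $O(n\log k/k)=o(n)$ vertices are mislabelled. ∎
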